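# Matching Optimal Importance Sampling for Block Matrix Multiplication with Linear-Time Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sampling approximates the product of $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times p}$ by keeping $c$ out of $\ell$ blocks of at most $q$ columns of $\mathbf A$, along with the matching rows of $\mathbf B$. The probabilities that minimize the variance of independent block sampling are known (Wu, 2018), but they are costly to compute. Yang and Musco (2023) estimate them using $O(\ell\log(\ell/\delta))$ matrix-vector products with individual blocks. Their bound on the squared error loses a factor of two and holds outside an event of probability $\delta$.

We remove the logarithm, the factor of two, and the exceptional event. For every $2\le c<\ell$, a randomized tournament uses $O(\ell)$ matrix-vector products and returns an unbiased estimate whose variance is at most that of Wu's exact method. A variant keeps this guarantee, runs in $O(\mathrm{nnz}(\mathbf A)+\mathrm{nnz}(\mathbf B)+n+cqmp)$ total time, and also satisfies a variance bound that ignores the $\lfloor c/4\rfloor$ heaviest blocks. Finally, a possibly biased variant attains, with probability $1-\delta$, an error bound that does not depend on $\delta$. For $16\le c\le\frac12\ell^{0.99}$ and $2^{-\ell}\le\delta\le\frac1{32}$, it uses $O(\ell\log(\ell/\delta)/\log\ell)$ products in expectation. We prove that this is worst-case optimal among algorithms that see the blocks only through such products.

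**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, block sampling, matrix-vector query complexity

## 1 Introduction

Importance sampling is a basic tool of randomized numerical linear algebra. It replaces a long sum of matrices by a few reweighted terms, which retain the sparsity and structure of the input. Its usefulness depends on how quickly the important terms can be found. The usual compromise is to approximate the ideal sampling probabilities, at the price of a logarithmic overhead in time and a constant factor in variance. We show that block matrix multiplication requires neither loss.

### 1.1 Randomized Block Matrix Multiplication

Let $\Theta_1,\dots,\Theta_\ell$ partition $\{1,\dots,n\}$ into nonempty blocks of size at most $q$. Let $\mathbf A^{(\Theta_i)}$ and $\mathbf B_{(\Theta_i)}$ contain the corresponding columns of $\mathbf A\in\mathbb R^{m\times n}$ and rows of $\mathbf B\in\mathbb R^{n\times p}$. Define

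$$\mathbf X_i=\mathbf A^{(\Theta_i)}\mathbf B_{(\Theta_i)},\qquad a_i=\|\mathbf X_i\|_F,\qquad S=\sum_{i=1}^\ell a_i,\qquad V=S^2-\|\mathbf{AB}\|_F^2.$$

A *$c$-block sketch* is given by weights $w_i\ge0$, at most $c$ of which are nonzero. Scaling the selected blocks of $\mathbf A$ and $\mathbf B$ by $\sqrt{w_i}$ yields matrices $\mathbf C$ and $\mathbf D$ with $\mathbf{CD}=\sum_iw_i\mathbf X_i$. This product takes $O(cqmp)$ time to compute. A *probe* is one multiplication of some $\mathbf X_i$ or $\mathbf X_i^T$ by a vector. It takes $O(q(m+p))$ time and does not require forming $\mathbf X_i$.

#### 1.1.1 Optimal Independent Sampling

Drineas, Kannan, and Mahoney [9] analyzed sampling with blocks of size one, and Wu [19] extended their method to general blocks. If $c$ blocks are drawn independently with probabilities $p_i$, and each draw receives weight $1/(cp_i)$, then $\mathbf{CD}$ is unbiased and

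$$\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2=\frac1c\Big(\sum_{i=1}^\ell\frac{a_i^2}{p_i}-\|\mathbf{AB}\|_F^2\Big)\ge\frac Vc\tag{1}$$

[19, Proposition 2.2]. When $S>0$, equality holds only for $p_i=a_i/S$. Computing these probabilities can cost as much as computing $\mathbf{AB}$. The Block CR method [2] instead samples in proportion to $\|\mathbf A^{(\Theta_i)}\|_F\|\mathbf B_{(\Theta_i)}\|_F$. This is cheap, but it can overestimate $a_i$ by an arbitrary factor. Other related methods sample individual rows within blocks [14] or target the spectral norm [3].

#### 1.1.2 The Hutch AMM Method

The closest work to ours is the Hutch AMM method of Yang and Musco [20]. It applies Hutchinson's estimator [10] with $O(\log(\ell/\delta))$ probes per block. With probability $1-\delta$, every resulting probability is at least half of the optimal one. On this event the expected squared error is at most $2S^2/c$, and Markov's inequality gives error $O(S/\sqrt{\delta c})$.

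More accurate norm estimators [4, 13] can reduce the factor of two. However, by Equation (1), independent sampling with inexact probabilities never reaches $V/c$. Note also that $V$ can be arbitrarily smaller than $S^2$.

### 1.2 Our Contributions

We assume $2\le c<\ell$ throughout. Running times count real arithmetic operations, and uniform and Gaussian samples have unit cost. Our first result reaches Wu's variance with a constant number of probes per block on average.

▶ **Theorem 1.** *Algorithm 2 uses $O(\ell)$ probes and $O(\ell q(m+p))$ time in the worst case. It returns a $c$-block sketch with $\mathbb E[\mathbf{CD}]=\mathbf{AB}$ and*
$$\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\le\Big(1-\frac{c-1}{4(\ell-1)}\Big)\frac Vc.$$

For equal blocks the selection time is $O(n(m+p))$, which is the size of the dense input.

The second result exploits sparse inputs and unequal block norms. Let $S_k$ be the sum of all but the $k$ largest of $a_1,\dots,a_\ell$.

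▶ **Theorem 2.** *Algorithm 3 returns a $c$-block sketch with $\mathbb E[\mathbf{CD}]=\mathbf{AB}$ and*
$$\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\le\frac1c\min\Big\{V,\ 117\,S_{\lfloor c/4\rfloor}^2\Big\}.$$
*Its worst-case running time, including the computation of $\mathbf{CD}$, is $O(\mathrm{nnz}(\mathbf A)+\mathrm{nnz}(\mathbf B)+n+cqmp)$.*

For example, suppose the $\mathbf X_i$ are orthogonal and $a_i=i^{-2}$. Then every choice of probabilities in Equation (1) has variance $\Omega(1/c)$, while Theorem 2 gives $O(1/c^3)$.

The third result concerns high-probability guarantees.

▶ **Theorem 3.** *Fix a constant $\gamma\in(0,1]$. For any $\delta\in(0,1)$, Algorithm 4 returns a possibly biased $c$-block sketch that satisfies $\|\mathbf{AB}-\mathbf{CD}\|_F\le(1+\gamma)S/\sqrt c$ with probability at least $1-\delta$. Its expected number of probes is*
$$O\Big(\ell+\frac{\ell\log(1/\delta)}{\log(4\ell/c)}\Big),$$
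*and its expected time is $O(q(m+p))$ times this bound.*

For $c\le\ell^{0.99}$, this saves a factor of order $\log\ell$ over Hutch AMM for every $\delta$. No larger saving is possible in the following range.

▶ **Theorem 4.** *Let $c\le\ell/2$, $2^{-\ell}\le\delta\le1/32$, and $d=\lceil\log_2(1/\delta)\rceil$. Consider inputs with $m=n=\ell d$ and $p=q=d$. Suppose an algorithm accesses its input only through adaptively chosen probes and, on every such input, returns a $c$-block sketch with error at most $S/2$ with probability at least $1-\delta$. Then on some input it makes $\Omega(\ell\log(\ell/\delta)/\log\ell)$ probes in expectation.*

Theorems 3 and 4 match for $16\le c\le\frac12\ell^{0.99}$. By Markov's inequality, Theorem 4 with $\delta=1/32$ also shows that the probe count in Theorem 1 is optimal for $128\le c\le\ell/2$.

The table compares the variance bounds for equal blocks, with $q_0=\min\{m,p,q\}$.

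| Method | Time to select blocks | Bound on expected squared error |
|---|---|---|
| Wu [19] | $O(n(m+p)q_0)$ | $V/c$ |
| Hutch AMM [20] | $O(n(m+p)\log(\ell/\delta))$ | $2S^2/c$, on an event of probability $1-\delta$ |
| Theorem 1 | $O(n(m+p))$ | $\big(1-\frac{c-1}{4(\ell-1)}\big)V/c$ |
| Theorem 2 | $O(\mathrm{nnz}(\mathbf A)+\mathrm{nnz}(\mathbf B)+n+cq(m+p)q_0)$ | $\min\{V,117S_{\lfloor c/4\rfloor}^2\}/c$ |

### 1.3 Faster Sampling via Tournaments

We never compute a distribution over all the blocks. Instead, we divide the blocks into $c$ random groups and hold a knockout tournament in each. A match compares two blocks using the same random probes, keeps one of them, and reweights it to remain unbiased.

With exact comparisons, this procedure would beat $V/c$ by a relative margin of order $c/\ell$. We use that margin to pay for inexact comparisons. Suppose a match in round $t$ uses $h_t$ probes and inflates its variance by a factor $1+\epsilon_t$. The total cost is then about $\ell\sum_t2^{-t}h_t$, and the relative loss is about $\frac c\ell\sum_t2^t\epsilon_t$.

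Hutchinson's estimator gives $\epsilon_t$ of order $1/h_t$, for which the two series cannot both converge. We obtain $\epsilon_t=O(h_t^{-5/4})$, which suffices. This bound is multiplicative even when the two blocks are almost parallel, and that is why our guarantee involves $V$ rather than $S^2$.

#### 1.3.1 Origins of the Techniques

Random grouping is due to Rao, Hartley, and Cochran [15]. They showed that, for known probabilities and equal groups, it multiplies the with-replacement variance by $\frac{\ell-c}{\ell-1}$. Pairwise contests also underlie pivotal sampling [8]. Our comparisons adapt the deflation step of Hutch++ [13], with a CountSketch matrix [6] to preserve input-sparsity time.

Keeping heavy terms deterministically is standard when their sizes are known [7], and it has been used for single-column matrix multiplication [12]. Generating several approximate products and checking them appears in [5, 16]. Our hard instance adapts the hidden rank-one spike of Jiang et al. [11]. Related adaptive lower bounds for a single matrix appear in [17, 18].

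### 1.4 Paper Organization

Section 2 presents the algorithms and their worst-case costs. Section 3 proves Theorems 1–3, and Section 4 proves the lower bounds. Section 5 discusses limitations.

## 2 Methodology

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_2$ for the spectral or Euclidean norm. For an index set $I$, let $a(I)=\sum_{i\in I}a_i$ and $\mathbf X_I=\sum_{i\in I}\mathbf X_i$. Let $N_i=1+\mathrm{nnz}(\mathbf A^{(\Theta_i)})+\mathrm{nnz}(\mathbf B_{(\Theta_i)})$. A *weighted block* is a matrix $w\mathbf X_i$ with $w\ge0$, stored as the pair $(i,w)$.

We write $\mathbf G\sim\mathcal G_h$ for a $p\times h$ matrix with independent $N(0,1/h)$ entries. A *CountSketch* matrix has independent rows, each containing one random sign in a uniformly random position and zeros elsewhere.

For two matrices, define
$$\Delta(\mathbf Y,\mathbf Z)=2\big(\|\mathbf Y\|_F\|\mathbf Z\|_F-\langle\mathbf Y,\mathbf Z\rangle\big)\ge0,\qquad\Delta_{ij}=\Delta(\mathbf X_i,\mathbf X_j).$$
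Expanding squares shows that any list of matrices satisfies
$$\Big(\sum_i\|\mathbf Y_i\|_F\Big)^2-\Big\|\sum_i\mathbf Y_i\Big\|_F^2=\sum_{i<j}\Delta(\mathbf Y_i,\mathbf Y_j).\tag{2}$$
In particular, $V=\sum_{i<j}\Delta_{ij}$.

### 2.2 Tournament Block Approximate Matrix Multiplication

The basic step replaces two weighted blocks by one.

**Algorithm 1** Match.

*Input:* Weighted blocks $\mathbf Y,\mathbf Z$ and an integer $r\ge5$.
*Output:* One weighted block.

1. Draw a CountSketch $\mathbf\Omega\in\mathbb R^{m\times r}$ and an independent $\mathbf G\sim\mathcal G_{r^2}$. Let $\mathbf P$ be the orthogonal projection onto the column span of $\mathbf F=[\mathbf Y^T\mathbf\Omega,\ \mathbf Z^T\mathbf\Omega]$.
2. Compute the scores $\nu(\mathbf Y)$ and $\nu(\mathbf Z)$, where
$$\nu(\mathbf M)=\big(\|\mathbf{MP}\|_F^2+\|\mathbf M(\mathbf I-\mathbf P)\mathbf G\|_F^2\big)^{1/2}.\tag{3}$$
3. If both scores vanish, return $0\cdot\mathbf Y$. Otherwise let $\pi=\nu(\mathbf Y)/(\nu(\mathbf Y)+\nu(\mathbf Z))$. Return $\mathbf Y/\pi$ with probability $\pi$, and $\mathbf Z/(1-\pi)$ with probability $1-\pi$.

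An *exact match* performs Step 3 with $\nu=\|\cdot\|_F$. By convention, Algorithm 1 plays an exact match whenever the two blocks of $\mathbf B$ together occupy at most $r^2$ columns.

▷ **Claim 5.** A match between multiples of $\mathbf X_i$ and $\mathbf X_j$ takes $O(r^2)$ probes and $O(r^2(N_i+N_j))$ time.

*Proof.* Let $N=N_i+N_j$. Discard all row, inner, and column indices that do not occur in a nonzero entry of the four factors. Relabeling takes $O(N)$ time with a scratch array of size $m+n+p$, initialized once for the whole computation. All dimensions are now at most $N$, so a probe costs $O(N)$.

If at most $r^2$ columns remain, probing with the standard basis gives the exact norms within the stated budget. Otherwise $r^2<N$. Since $\mathbf\Omega$ has one nonzero per row, applying $\mathbf F$ or $\mathbf F^T$ takes two probes and $O(N)$ time. We form $\mathbf F^T\mathbf F$ with $O(r)$ probes and compute its pseudoinverse in $O(r^3)\le O(rN)$ time.

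Applying $\mathbf P=\mathbf F(\mathbf F^T\mathbf F)^+\mathbf F^T$ to a vector now takes $O(1)$ probes and $O(N)$ time. The second term in Equation (3) needs $r^2$ such applications. The first equals $\mathrm{tr}\big((\mathbf F^T\mathbf F)^+\mathbf F^T\mathbf M^T\mathbf{MF}\big)$, which needs $O(r)$ probes and $O(rN)$ time. ◁

Sparsity is used here only to save time. If we regard all $p$ columns as occupied and skip the relabeling, the match accesses its input only through probes. Algorithms 2 and 4 then belong to the model of Theorem 4.

**Algorithm 2** Tournament AMM.

*Input:* A collection of blocks and a budget $c$.
*Output:* Weighted blocks $\mathbf Y_1,\dots,\mathbf Y_c$, defining $\mathbf{CD}=\sum_g\mathbf Y_g$.

1. Permute the blocks uniformly at random and cut the result into $c$ lists whose lengths differ by at most one. Label the lists $1,\dots,c$ in uniformly random order.
2. For $t=1,2,\dots$, while some list has two or more entries, do the following in every list. Pair entries 1 and 2, entries 3 and 4, and so on. Replace each pair by the output of Algorithm 1 with $r_t=\lceil16\cdot1.4^t\rceil$ and fresh randomness. An unpaired last entry advances unchanged.
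3. Let $\mathbf Y_g$ be the entry left in list $g$, or $\mathbf 0$ if the list is empty.

We will also call Algorithm 2 on collections no larger than its budget. In that case it plays no matches and keeps every block.

▷ **Claim 6.** On $\ell$ blocks with $N_i\le N$, the matches of Algorithm 2 take $O(\ell)$ probes and $O(\ell N)$ time.

*Proof.* In round $t$, the first entry of each pair descends from exactly $2^{t-1}$ blocks. So the round has at most $\ell/2^{t-1}$ matches. Since $\sum_t2^{-t}r_t^2=O(\sum_t0.98^t)=O(1)$, the result follows from Claim 5. ◁

### 2.3 Sparse Inputs and Heavy Blocks

On a sparse input, a few dense blocks could survive into the expensive late rounds. We prevent this by holding separate tournaments for blocks of similar cost. We also set aside the blocks that appear heaviest.

**Algorithm 3** Tournament AMM with Heavy Blocks.

*Input:* $\mathbf A,\mathbf B$, the partition, and a budget $c$.
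*Output:* At most $c$ weighted blocks.

1. Draw $\mathbf G\sim\mathcal G_5$. Let $H$ index the $k=\lfloor c/2\rfloor$ largest values of $\|\mathbf X_i\mathbf G\|_F$, breaking ties arbitrarily. Let $\bar H$ be its complement.
2. For each nonempty class $\{i\in\bar H:2^s\le N_i<2^{s+1}\}$, independently run Algorithm 2 with budget $c$.
3. For each label $g$, merge the outputs labeled $g$ from all classes by successive exact matches. Call the result $\mathbf Y_g$, and let $\Lambda=\sum_g\|\mathbf Y_g\|_F$.
4. If $a(H)\ge2\Lambda$, keep every block of $H$ with weight one, and play exact matches on $k$ uniformly random disjoint pairs among $\mathbf Y_1,\dots,\mathbf Y_c$. Otherwise, choose a uniformly random injection $f:H\to\{1,\dots,c\}$, and play an exact match between $\mathbf X_i$ and $\mathbf Y_{f(i)}$ for each $i\in H$.
5. Return the surviving weighted blocks.

▷ **Claim 7.** Algorithm 3 takes $O(\mathrm{nnz}(\mathbf A)+\mathrm{nnz}(\mathbf B)+n+cq(m+p)q_0)$ time. The last term is $O(cqmp)$.

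*Proof.* Steps 1 and 2 take $O(m+n+p+\sum_iN_i)$ time, plus $O(c)$ per class. Here we use linear-time selection and apply Claim 6 to each class.

An exact norm $a_i$ costs $O(N_iq_0)$. Indeed, we can probe with $p$ basis vectors on the right or $m$ on the left, or evaluate the at most $q$ terms of
$$a_i^2=\sum_j\big\langle(\mathbf A^{(\Theta_i)})^T\mathbf A^{(\Theta_i)}\mathbf e_j,\ \mathbf B_{(\Theta_i)}\mathbf B_{(\Theta_i)}^T\mathbf e_j\big\rangle.$$
Steps 3 and 4 need exact norms for the blocks of $H$ and for at most $c$ blocks per class. Class $s$ contributes $O(c2^sq_0)$, and these terms sum geometrically to $O(cq(m+p)q_0)$. Finally, $(m+p)q_0\le2mp$. ◁

### 2.4 Verifying a Sketch

For a high-probability guarantee, we draw candidates until one passes a test. Testing directly against $\mathbf{AB}$ would probe every block many times. We test against larger tournament samples instead.

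**Algorithm 4** Verified Tournament AMM.

*Input:* The blocks, a budget $c$, and parameters $\gamma,\delta$.
*Output:* At most $c$ weighted blocks.

Set $\theta=\gamma/20$, $R=\lceil48\theta^{-2}\sqrt{\ell/c}\,\rceil$, and $h=\lceil8\theta^{-2}\ln R\rceil$. For $j=1,2,\dots$:

1. Run Algorithm 2 with budget $c$. Let $\hat{\mathbf X}$ denote the sum of this candidate's weighted blocks.
2. Collect $T_j=\lceil4\ln(2^j/\delta)/\ln(4\ell/c)\rceil$ independent votes. For each vote, run Algorithm 2 with budget $Rc$, obtaining blocks $\mathbf Y_g$ with sum $\tilde{\mathbf X}$. Draw $\mathbf G\sim\mathcal G_h$, and vote yes exactly when
$$\sqrt c\,\|(\hat{\mathbf X}-\tilde{\mathbf X})\mathbf G\|_F\le(1+10\theta)\sum_g\|\mathbf Y_g\mathbf G\|_F.\tag{4}$$
3. Return the candidate if more than half of the votes are yes.

Both sides of Equation (4) are evaluated by probes, without forming $\hat{\mathbf X}$ or $\tilde{\mathbf X}$. For constant $\gamma$, a vote uses $O(\ell+cR\log R)=O(\ell)$ probes and $O(\ell q(m+p))$ time.

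## 3 Error Analysis

### 3.1 A Single Match

Our main lemma says that a match preserves both the sum and the total norm in expectation, with almost the variance of an exact match.

▶ **Lemma 8.** *Fix $\mathbf Y,\mathbf Z$, and let $\mathbf W$ be the output of a match. Set $\epsilon=23r^{-5/2}$ for Algorithm 1 and $\epsilon=0$ for an exact match. Then $\mathbb E\mathbf W=\mathbf Y+\mathbf Z$, $\ \mathbb E\|\mathbf W\|_F=\|\mathbf Y\|_F+\|\mathbf Z\|_F$, and*
$$\mathrm{Var}\,\|\mathbf W\|_F\le\mathbb E\|\mathbf W-\mathbf Y-\mathbf Z\|_F^2\le(1+\epsilon)\Delta(\mathbf Y,\mathbf Z).$$

The proof needs two auxiliary lemmas. We use the following standard facts [1, Theorems 3.20 and 5.6]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by at least $t>0$ with probability at most $e^{-t^2/(2L^2)}$, and the same holds for the lower tail.

▶ **Lemma 9.** *Let $\mathbf G\sim\mathcal G_h$.*

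*(a) Fix an orthogonal projection $\mathbf P$ and a matrix $\mathbf U$ with $\|\mathbf U\|_F=1$. Let $\alpha=\nu(\mathbf U)$, as in Equation (3). Then $\alpha>0$ almost surely, $\mathbb E\alpha^4\le1+2/h$, and $\mathbb E\alpha^{-2j}\le\prod_{i=1}^j\frac h{h-2i}$ for positive integers $j<h/2$.*

*(b) Fix matrices $\mathbf Y_g$ and let $\Lambda=\sum_g\|\mathbf Y_g\|_F$. If $\theta\ge2/h$, then*
$$\Pr\Big[\Big|\sum_g\|\mathbf Y_g\mathbf G\|_F-\Lambda\Big|>\theta\Lambda\Big]\le2e^{-h\theta^2/8}.$$

*Proof.* (a) By the singular value decomposition of $\mathbf U(\mathbf I-\mathbf P)$, the variable $\alpha^2$ is a convex combination of the constant $1$ and variables distributed as $\chi_h^2/h$. So it is positive almost surely. Jensen's inequality gives $\mathbb E\phi(\alpha^2)\le\mathbb E\phi(\chi_h^2/h)$ for nonnegative convex $\phi$. Take $\phi(x)=x^2$ and $\phi(x)=x^{-j}$.

(b) The norm $\|\mathbf Y_g\mathbf G\|_F$ has second moment $\|\mathbf Y_g\|_F^2$. It is $\|\mathbf Y_g\|_F/\sqrt h$-Lipschitz in the standard Gaussian matrix $\sqrt h\,\mathbf G$. By the variance bound, its mean lies between $(1-1/h)\|\mathbf Y_g\|_F$ and $\|\mathbf Y_g\|_F$. The sum is therefore $\Lambda/\sqrt h$-Lipschitz, with mean within $\theta\Lambda/2$ of $\Lambda$. Apply the tail bounds with $t=\theta\Lambda/2$. ◀

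The next lemma shows that shared probes distort nearby matrices by nearly the same factor.

▶ **Lemma 10.** *Fix an orthogonal projection $\mathbf P$ and matrices $\mathbf U,\mathbf U'$ of Frobenius norm one. Let $\alpha=\nu(\mathbf U)$ and $\beta=\nu(\mathbf U')$ use the same $\mathbf G\sim\mathcal G_h$, where $h\ge20$. Then*
$$\mathbb E\frac{(\alpha-\beta)^2}{\alpha\beta}\le\frac4h\,\|(\mathbf U+\mathbf U')(\mathbf I-\mathbf P)\|_2^2\,\|\mathbf U-\mathbf U'\|_F^2.$$

*Proof.* Let $\mathbf E_\pm=(\mathbf U\pm\mathbf U')(\mathbf I-\mathbf P)$ and
$$\mathbf K=\tfrac12(\mathbf E_+^T\mathbf E_-+\mathbf E_-^T\mathbf E_+)=(\mathbf I-\mathbf P)(\mathbf U^T\mathbf U-\mathbf U'^T\mathbf U')(\mathbf I-\mathbf P).$$
Then $\|\mathbf K\|_F\le\|\mathbf E_+\|_2\|\mathbf U-\mathbf U'\|_F$. Since $\mathbf U$ and $\mathbf U'$ have equal norms, $\|\mathbf{UP}\|_F^2-\|\mathbf U'\mathbf P\|_F^2=-\mathrm{tr}(\mathbf K)$. Hence
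$$\alpha^2-\beta^2=\mathrm{tr}(\mathbf G^T\mathbf{KG})-\mathrm{tr}(\mathbf K).$$
Diagonalizing $\mathbf K$ writes this as $\sum_i\lambda_i(g_i^2-1)$, with independent standard Gaussians $g_i$ and $\sum_i\lambda_i^2=\|\mathbf K\|_F^2/h$. The centered variable $g_i^2-1$ has second moment $2$ and fourth moment $60$. Thus $\mathbb E(\alpha^2-\beta^2)^4\le60\|\mathbf K\|_F^4/h^2$.

For $h\ge20$, Lemma 9(a) bounds $\mathbb E\alpha^{-8}$ and $\mathbb E\beta^{-8}$ by $20^4/(18\cdot16\cdot14\cdot12)<4$. Using $(\alpha+\beta)^2\ge4\alpha\beta$ and Hölder's inequality,
$$\mathbb E\frac{(\alpha-\beta)^2}{\alpha\beta}\le\mathbb E\frac{(\alpha^2-\beta^2)^2}{4\alpha^2\beta^2}\le\frac14\big(\mathbb E(\alpha^2-\beta^2)^4\big)^{1/2}\big(\mathbb E\alpha^{-8}\,\mathbb E\beta^{-8}\big)^{1/4}\le\frac{\sqrt{60}}{2h}\|\mathbf K\|_F^2.$$
The claim follows because $\sqrt{60}/2<4$. ◀

*Proof of Lemma 8.* By Lemma 9(a), a nonzero input has a positive score almost surely. If either input is zero, then $\mathbf W=\mathbf Y+\mathbf Z$ and we are done.

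Otherwise write $\mathbf Y=y\mathbf U$ and $\mathbf Z=z\mathbf U'$, where $y,z>0$ and $\|\mathbf U\|_F=\|\mathbf U'\|_F=1$. Then $\Delta(\mathbf Y,\mathbf Z)=yz\|\mathbf U-\mathbf U'\|_F^2$. Let $\alpha=\nu(\mathbf U)$ and $\beta=\nu(\mathbf U')$, so that $\pi=y\alpha/(y\alpha+z\beta)\in(0,1)$. Both mean identities hold conditionally on $\pi$. Moreover,
$$\mathbb E\big[\|\mathbf W\|_F^2\mid\alpha,\beta\big]=\frac{y^2}\pi+\frac{z^2}{1-\pi}=(y+z)^2+yz\frac{(\alpha-\beta)^2}{\alpha\beta}.$$
Together with Equation (2), this gives
$$\mathrm{Var}\,\|\mathbf W\|_F=yz\,\mathbb E\frac{(\alpha-\beta)^2}{\alpha\beta},\qquad\mathbb E\|\mathbf W-\mathbf Y-\mathbf Z\|_F^2=\Delta(\mathbf Y,\mathbf Z)+\mathrm{Var}\,\|\mathbf W\|_F.\tag{5}$$
An exact match has $\alpha=\beta=1$, which settles that case.

For Algorithm 1, let $\mathbf R=\mathbf U^T\mathbf U-\mathbf U^T\mathbf\Omega\mathbf\Omega^T\mathbf U$, and let $\mathbf u_i^T$ be the rows of $\mathbf U$. Two rows of $\mathbf\Omega$ use the same column with probability $1/r$, and the sign products of distinct pairs are uncorrelated. This yields the usual CountSketch estimate
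$$\mathbb E\|\mathbf R\|_F^2=\frac1r\sum_{i<j}\|\mathbf u_i\mathbf u_j^T+\mathbf u_j\mathbf u_i^T\|_F^2\le\frac4r\sum_{i<j}\|\mathbf u_i\|_2^2\|\mathbf u_j\|_2^2\le\frac2r.$$
By construction $(\mathbf I-\mathbf P)\mathbf U^T\mathbf\Omega=\mathbf 0$. Therefore
$$\|\mathbf U(\mathbf I-\mathbf P)\|_2^2=\|(\mathbf I-\mathbf P)\mathbf R(\mathbf I-\mathbf P)\|_2\le\|\mathbf R\|_F.$$
The same argument applies to $\mathbf U'$, so $\mathbb E\|(\mathbf U+\mathbf U')(\mathbf I-\mathbf P)\|_2^2\le4\sqrt{2/r}$. Apply Lemma 10 conditionally on $\mathbf\Omega$, with $h=r^2\ge25$. Averaging over $\mathbf\Omega$ gives
$$\mathrm{Var}\,\|\mathbf W\|_F\le16\sqrt2\,r^{-5/2}\Delta(\mathbf Y,\mathbf Z)\le\epsilon\,\Delta(\mathbf Y,\mathbf Z),$$
and Equation (5) completes the proof. ◀

### 3.2 The Tournament

A *schedule* is a forest of binary trees whose leaves are distinct blocks and whose internal nodes are matches with fresh randomness. Blocks $i$ and $j$ *meet* if they lie in the same tree. In that case, set $\kappa_{ij}=1+\epsilon$, where $\epsilon$ is the parameter of Lemma 8 at their lowest common ancestor. Otherwise, set $\kappa_{ij}=0$.

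▶ **Lemma 11.** *Fix a schedule on an index set $I$. Let $\mathbf\Sigma$ be the sum of the outputs at its roots, and let $\Lambda$ be the sum of their norms. Then $\mathbb E\mathbf\Sigma=\mathbf X_I$, $\ \mathbb E\Lambda=a(I)$, and*
$$\mathrm{Var}\,\Lambda\le\mathbb E\|\mathbf\Sigma-\mathbf X_I\|_F^2\le\sum_{i<j,\ i,j\in I}\kappa_{ij}\Delta_{ij}.$$

*Proof.* By Lemma 8 and induction, the output of a subtree with leaf set $J$ has mean $\mathbf X_J$ and expected norm $a(J)$. This proves the two identities.

The inputs $\mathbf Y,\mathbf Z$ of a match come from disjoint subtrees, with leaf sets $J$ and $J'$. They are independent, so
$$\mathbb E\Delta(\mathbf Y,\mathbf Z)=2\big(a(J)a(J')-\langle\mathbf X_J,\mathbf X_{J'}\rangle\big)=\sum_{i\in J,\,j\in J'}\Delta_{ij}.$$

Play the matches one at a time. By Lemma 8, the sum of the current survivors is a martingale, and so is the sum of their norms. The variance of each is the sum of the second moments of its increments. Apply the two inequalities of Lemma 8 to every increment. Each pair that meets is counted once, at its lowest common ancestor. ◀

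The two means do not depend on the schedule. Hence Lemma 11 also holds for a random schedule chosen before the matches, with $\mathbb E\kappa_{ij}$ in place of $\kappa_{ij}$.

*Proof of Theorem 1.* Claim 6 gives the cost, and Lemma 11 gives unbiasedness. It remains to bound $\mathbb E\kappa_{ij}$.

Let $b$ be the remainder of $\ell$ modulo $c$. The squared list lengths sum to $(\ell^2+b(c-b))/c$. Since $\ell>c$, we have $b\le\ell/2$ and hence $b(c-b)\le\ell(c-1)/2$. Therefore
$$\Pr[i,j\text{ meet}]=\frac{\ell^2+b(c-b)-c\ell}{c\,\ell(\ell-1)}\le\frac1c-\frac{c-1}{2c(\ell-1)}.$$

Given the position of $i$, at most $2^{t-1}$ of the other $\ell-1$ positions meet it in round $t$. Since $2/1.4^{5/2}<7/8$, inexact comparisons add to $\mathbb E\kappa_{ij}$ at most
$$\sum_{t\ge1}\frac{2^{t-1}}{\ell-1}\cdot23r_t^{-5/2}\le\frac{23}{2048(\ell-1)}\sum_{t\ge1}\Big(\frac78\Big)^t\le\frac1{8(\ell-1)}\le\frac{c-1}{4c(\ell-1)}.$$
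The last step uses $c\ge2$. We conclude that
$$\mathbb E\kappa_{ij}\le\frac1c\Big(1-\frac{c-1}{4(\ell-1)}\Big).\tag{6}$$
Now apply Lemma 11 and $V=\sum_{i<j}\Delta_{ij}$. ◀

### 3.3 Heavy Blocks

Five probes per block need not identify the heaviest blocks. They do, however, leave little mass outside $H$.

▶ **Lemma 12.** *The set $H$ in Algorithm 3 satisfies $\mathbb E[a(\bar H)^2]\le9S_{\lfloor c/4\rfloor}^2$.*

*Proof.* Let $k'=\lfloor c/4\rfloor$, so that $k\ge2k'$. Let $H^*$ index the $k'$ largest $a_i$. Write $\|\mathbf X_i\mathbf G\|_F=a_i\alpha_i$, taking $\alpha_i=1$ if $a_i=0$. Set $\Psi=\sum_{i\notin H^*}a_i\alpha_i$.

Suppose $i\in H^*\setminus H$. Then $H\setminus H^*$ has at least $k-k'+1\ge k'+1$ elements, each with estimated norm at least $a_i\alpha_i$. So $a_i\alpha_i\le\Psi/(k'+1)$. It follows that
$$a(\bar H)\le S_{k'}+\frac1{k'+1}\sum_{i\in H^*}\Psi\alpha_i^{-1}.$$
Lemma 9(a), with $\mathbf P=\mathbf 0$ and $h=5$, gives $\mathbb E\alpha_i^4\le7/5$ and $\mathbb E\alpha_i^{-4}\le25/3$. By the Hölder and Minkowski inequalities,
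$$\|\Psi\alpha_i^{-1}\|_{L^2}\le\|\Psi\|_{L^4}\|\alpha_i^{-1}\|_{L^4}\le(35/3)^{1/4}S_{k'}\le2S_{k'}.$$
Thus $\|a(\bar H)\|_{L^2}\le3S_{k'}$. ◀

*Proof of Theorem 2.* Claim 7 gives the running time. Condition on $H$.

*Steps 2 and 3.* These steps form a random schedule on $\bar H$. Two blocks in the same class have $\mathbb E\kappa_{ij}\le1/c$. This follows from Equation (6) if the class has more than $c$ blocks, and otherwise they never meet. Two blocks in different classes receive independent uniform labels, so they meet with probability $1/c$, in an exact match. With $\mathbf\Sigma=\sum_g\mathbf Y_g$, Lemma 11 gives $\mathbb E\mathbf\Sigma=\mathbf X_{\bar H}$, $\ \mathbb E\Lambda=a(\bar H)$, and
$$\mathrm{Var}\,\Lambda\le\mathbb E\|\mathbf\Sigma-\mathbf X_{\bar H}\|_F^2\le\frac1c\sum_{i<j,\ i,j\in\bar H}\Delta_{ij}\le\frac{a(\bar H)^2}c.\tag{7}$$

*Step 4.* Given the $\mathbf Y_g$, either branch has mean $\mathbf X_H+\mathbf\Sigma$. So the output is unbiased. Its variance is $\mathbb E\|\mathbf\Sigma-\mathbf X_{\bar H}\|_F^2+\mathbb Ev$, where $v$ is the conditional variance of Step 4. Define
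$$\Gamma=\sum_{i\in H}\sum_g\Delta(\mathbf X_i,\mathbf Y_g)=2\big(a(H)\Lambda-\langle\mathbf X_H,\mathbf\Sigma\rangle\big).$$
We claim that
$$v\le\frac1c\min\{\Gamma,\ 8\Lambda^2\}.\tag{8}$$

If $a(H)<2\Lambda$, each $\mathbf X_i$ with $i\in H$ plays each $\mathbf Y_g$ with probability $1/c$. Thus $v=\Gamma/c$, and $\Gamma\le4a(H)\Lambda\le8\Lambda^2$.

If $a(H)\ge2\Lambda$, each pair of the $\mathbf Y_g$ plays with probability $k/\binom c2\le2/c$. By Equation (2), $v\le\frac2c(\Lambda^2-\|\mathbf\Sigma\|_F^2)\le2\Lambda^2/c$. Since $\|\mathbf\Sigma\|_F\le\Lambda$ and $\|\mathbf X_H\|_F\le a(H)$, we also have
$$2(\Lambda^2-\|\mathbf\Sigma\|_F^2)\le4\Lambda(\Lambda-\|\mathbf\Sigma\|_F)\le2a(H)(\Lambda-\|\mathbf\Sigma\|_F)\le\Gamma.$$
This proves Equation (8).

*Combining the bounds.* The quantity $\Gamma$ is linear in $(\Lambda,\mathbf\Sigma)$, so $\mathbb E\Gamma=\sum_{i\in H,\,j\in\bar H}\Delta_{ij}$. Adding Equations (7) and (8) counts each $\Delta_{ij}$ at most once. The variance is therefore at most $V/c$ for every $H$.

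Equation (7) also gives $\mathbb E\Lambda^2\le\frac32a(\bar H)^2$. So the variance is at most $(1+12)\,a(\bar H)^2/c$. Averaging over $H$ with Lemma 12 gives $117S_{\lfloor c/4\rfloor}^2/c$. ◀

### 3.4 High-Probability Error

*Proof of Theorem 3.* If $S=0$, the first candidate is exact and is accepted. So assume $S>0$. Fix a candidate, and let $\eta=\sqrt c\,\|\hat{\mathbf X}-\mathbf{AB}\|_F/S$. For a vote, let $\Lambda=\sum_g\|\mathbf Y_g\|_F$. Call the vote *reliable* if:

1. $\|\tilde{\mathbf X}-\mathbf{AB}\|_F\le\theta S/\sqrt c$ and $|\Lambda-S|\le\theta S$.
2. $\|(\hat{\mathbf X}-\tilde{\mathbf X})\mathbf G\|_F$ and $\sum_g\|\mathbf Y_g\mathbf G\|_F$ are within relative error $\theta$ of $\|\hat{\mathbf X}-\tilde{\mathbf X}\|_F$ and $\Lambda$, respectively.

By Lemma 11 and Equation (6), both $\tilde{\mathbf X}$ and $\Lambda$ have variance at most $S^2/(Rc)$. If $Rc\ge\ell$, both are exact. So the first condition fails with probability at most $2/(\theta^2R)$. By Lemma 9(b), the second fails with probability at most $4/R$.

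A vote is therefore unreliable with probability at most $6/(\theta^2R)\le\rho$, where $\rho=\frac18\sqrt{c/\ell}$. Given the candidate, the votes are independent. The probability that at least half are unreliable in iteration $j$ is at most
$$2^{T_j}\rho^{T_j/2}=\Big(\frac c{4\ell}\Big)^{T_j/4}\le\delta2^{-j}.\tag{9}$$

For a reliable vote, the left side of Equation (4) lies between $(1-\theta)(\eta-\theta)S$ and $(1+\theta)(\eta+\theta)S$. The right side lies between $(1+10\theta)(1-\theta)^2S$ and $(1+10\theta)(1+\theta)^2S$. Since $\theta\le1/20$, there are two consequences:

- If the vote is yes, then $\eta\le\theta+(1+10\theta)\frac{(1+\theta)^2}{1-\theta}\le\theta+(1+10\theta)(1+4\theta)\le1+\gamma$.
- If $\eta\le1+\theta$, then the vote is yes, because $(1+\theta)(1+2\theta)\le1+4\theta\le(1+10\theta)(1-\theta)^2$.

By the first consequence and Equation (9), a candidate with $\eta>1+\gamma$ is returned with probability at most $\sum_j\delta2^{-j}=\delta$.

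For the cost, Theorem 1 and Markov's inequality give $\Pr[\eta\le1+\theta]\ge1-(1+\theta)^{-2}\ge\theta$. By the second consequence, each iteration halts with probability at least $\theta/2$. The expected number of probes is at most
$$\sum_{j\ge1}(1-\theta/2)^{j-1}\,O(\ell T_j)=O\Big(\ell+\frac{\ell\log(1/\delta)}{\log(4\ell/c)}\Big).$$
The same sum, multiplied by $q(m+p)$, bounds the expected time. ◀

## 4 Lower Bounds

### 4.1 Variance

Among bounds that depend only on the block norms, the second bound in Theorem 2 can be improved only in its two constants.

▶ **Proposition 13.** *If $\mathbf X_1,\dots,\mathbf X_\ell$ are pairwise orthogonal, every unbiased $c$-block sketch satisfies $\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\ge S_{2c}^2/(2c)$.*

*Proof.* Ignore zero blocks. Unbiasedness forces $\mathbb Ew_i=1$. With $\pi_i=\Pr[w_i\ne0]$, the Cauchy–Schwarz inequality gives $\mathbb Ew_i^2\ge1/\pi_i$. Since $\sum_i\pi_i\le c$, the set $J=\{i:\pi_i\le1/2\}$ omits at most $2c$ indices. The variance is therefore at least
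$$\sum_{i\in J}a_i^2\Big(\frac1{\pi_i}-1\Big)\ge\frac12\sum_{i\in J}\frac{a_i^2}{\pi_i}\ge\frac{a(J)^2}{2c}\ge\frac{S_{2c}^2}{2c}.\qquad\blacktriangleleft$$

### 4.2 Number of Probes

We show that an algorithm making too few probes overlooks a large rank-one perturbation of one block too often.

*Proof of Theorem 4.* Set
$$\sigma=2\ell d,\qquad h=\Big\lfloor\frac{\ln(1/(32\delta))}{\ln\sigma}\Big\rfloor.$$
The assumptions give $5\le d\le\ell$ and $0\le h\le d-5$. Since $\sigma\le2\ell^2$, we have $h+1=\Omega(\log(\ell/\delta)/\log\ell)$.

*The inputs.* Take $\mathbf A=\mathbf I$, so that the $\mathbf X_i$ occupy disjoint rows. Under the distribution $\Pr_0$, the blocks of $\mathbf B$ are independent $d\times d$ standard Gaussian matrices $\mathbf W_1,\dots,\mathbf W_\ell$. Under $\Pr_j$, block $j$ is replaced by $\mathbf W_j+\sigma\mathbf u\mathbf v^T$, where $\mathbf u,\mathbf v$ are independent uniform unit vectors.

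Suppose that the expected number of probes under $\Pr_0$ is at most $\ell(h+1)/4$. In expectation, at most $\ell/4$ blocks are then probed more than $h$ times. At most $\ell/2$ blocks are selected. So for some $j$, the event
$$\mathcal E=\{\text{the algorithm halts with }w_j=0,\text{ having probed block }j\text{ at most }h\text{ times}\}$$
satisfies $\Pr_0[\mathcal E]\ge1/4$.

*Upper bound on $\Pr_j[\mathcal E]$.* The function $\sum_i\|\mathbf W_i\|_F$ is $\sqrt\ell$-Lipschitz with mean at most $\ell d$. It is therefore less than $\sigma$, except with probability at most $e^{-\ell d^2/2}\le\delta$. In that case, under $\Pr_j$,
$$a_j\ge\sigma-\|\mathbf W_j\|_F>\sum_{i\ne j}a_i.$$
Setting $w_j=0$ then causes error at least $a_j>S/2$. The algorithm's guarantee implies $\Pr_j[\mathcal E]\le2\delta$.

*Lower bound on $\Pr_j[\mathcal E]$.* Fix the algorithm's random choices and a transcript in $\mathcal E$. Let $\mathbf Q$ and $\mathbf Q'$ project onto the spans of the vectors applied to the $j$th block of $\mathbf B$ from the left and right. Their ranks sum to at most $h$. Under $\Pr_0$, the probes of this block reveal $\Pi(\mathbf W_j)$, where
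$$\Pi(\mathbf M)=\mathbf M-(\mathbf I-\mathbf Q)\mathbf M(\mathbf I-\mathbf Q')$$
is an orthogonal projection on $d\times d$ matrices.

Given the transcript, the unrevealed part of $\mathbf W_j$ is standard Gaussian on the kernel of $\Pi$. This follows by induction, since each probe is a fixed linear measurement once the earlier answers are known.

For fixed $\mathbf u,\mathbf v$, the likelihood ratio of the whole input is $\exp(\sigma\langle\mathbf W_j,\mathbf u\mathbf v^T\rangle-\sigma^2/2)$. Integrating out the unrevealed part, the likelihood ratio of the transcript is
$$L=\mathbb E_{\mathbf u,\mathbf v}\exp\Big(\sigma\langle\Pi(\mathbf W_j),\mathbf u\mathbf v^T\rangle-\frac{\sigma^2}2\|\Pi(\mathbf u\mathbf v^T)\|_F^2\Big).$$
Averaging over the sign of $\mathbf u$ turns the exponential of the linear term into a hyperbolic cosine, which is at least one. Also,
$$\|\Pi(\mathbf u\mathbf v^T)\|_F^2=1-(1-\|\mathbf{Qu}\|_2^2)(1-\|\mathbf Q'\mathbf v\|_2^2)\le\|\mathbf{Qu}\|_2^2+\|\mathbf Q'\mathbf v\|_2^2.$$
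Hence
$$L\ge e^{-1}\Pr\big[\|\mathbf{Qu}\|_2\le1/\sigma\big]\,\Pr\big[\|\mathbf Q'\mathbf v\|_2\le1/\sigma\big].$$

If $\mathbf Q$ has rank $b\ge1$, then $\|\mathbf{Qu}\|_2^2$ is distributed as $\chi_b^2/(\chi_b^2+\chi_{d-b}^2)$, with independent chi-squared variables. Since $d-b\ge2$, this is stochastically at most $\chi_b^2/(\chi_b^2+\chi_2^2)$, whose distribution function is $x^{b/2}$ on $[0,1]$. The first probability is thus at least $\sigma^{-b}$, and this also holds for $b=0$. The same argument applies to $\mathbf Q'$.

So $L\ge e^{-1}\sigma^{-h}\ge32\delta/e$ on $\mathcal E$. This gives
$$\Pr\nolimits_j[\mathcal E]=\mathbb E_0[L\mathbf 1_{\mathcal E}]\ge8\delta/e>2\delta,$$
a contradiction. The expected number of probes therefore exceeds $\ell(h+1)/4$ under $\Pr_0$, and hence on some fixed input. ◀

## 5 Summary and Conclusion

For any budget $c\ge2$, the variance of optimal independent block sampling can be attained with $O(\ell)$ probes, without computing the optimal probabilities. Random grouping saves enough variance to pay for noisy comparisons, provided that those comparisons share their probes and become more accurate in later rounds. The same tournament yields an input-sparsity algorithm that benefits from heavy blocks. It also yields a high-probability algorithm whose probe count is optimal in the stated range.

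These results are theoretical. The constants in Algorithms 2 and 4 are large, and we have not tested whether tuned versions outperform Hutch AMM in practice. Theorem 4 does not cover algorithms that read the entries of $\mathbf A$ and $\mathbf B$ directly, and a gap between Theorems 3 and 4 remains when $c=\ell^{1-o(1)}$. It would also be useful to remove the exact norm computations from Algorithm 3, and to make the cost bound in Theorem 3 hold in the worst case.
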